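\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lone}[1]{\|#1\|_1}
\newcommand{\cut}[1]{\|#1\|_\square}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{A Sharp Distortion Threshold for the Fr\'echet Mean (or Median)\\
of Inhomogeneous Erd\H{o}s--R\'enyi Graphs of Diverging Degree}
\author{Claude}
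\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How far must a metric depart from the Hamming distance $d_H$ before the Fr\'echet mean of a random graph resembles that
graph? Meyer proved that, under $d_H$, the mean of an inhomogeneous Erd\H{o}s--R\'enyi graph is empty when all edge
probabilities are below $1/2$. We determine how far this loss of structure extends to metrics with
$d_H\le d\le D\,d_H$. Assume that the edge probabilities lie in $[p,1-p]$, with $0\le p<1/2$ fixed, and that the average
degree diverges. The best such metric guarantees that the population mean (or median) keeps a fraction
$\min\{1,(D-1)/(1-2p)\}$ of the expected edges between any two vertex sets, up to an error negligible against the total
number of edges. No metric guarantees more. Consequently, the mean can be made to approximate the matrix $P$ of edge
probabilities in cut norm if $D>2(1-p)$, and cannot if $D<2(1-p)$. The optimal metrics are norms, invariant under
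relabeling and independent of $P$. For $p=0$ we also construct a nearly optimal norm, given by a semidefinite program,
that works with high probability at every sample size. For sparse graphs of diverging degree, an arbitrarily small
distortion already replaces the empty mean by a graph that is close in cut norm to a known multiple of $P$.
\end{abstract}

\noindent{\it Keywords:} Fr\'echet mean; Fr\'echet median; metric distortion; cut norm; statistical network analysis.

\section{Introduction}

A Fr\'echet mean summarizes a population of networks by a single network, which can then serve as the center of a
statistical model \cite{lunagomez}. The summary is useful only if it resembles the population. Meyer \cite{meyer22}
showed that this fails for the Hamming distance: the mean of an inhomogeneous Erd\H{o}s--R\'enyi graph keeps the pairs
whose probability exceeds $1/2$ and drops those below $1/2$. We ask how much of this conclusion survives a change of
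metric.

Let $n\ge2$, and let $\cE$ be the set of unordered pairs in $[n]=\{1,\dots,n\}$. We view symmetric matrices with zero
diagonal as vectors in $\R^\cE$, so that $\ip{\cdot}{\cdot}$, $\lone{\cdot}$ and $\|\cdot\|_2$ count each pair once.
Products, inequalities, scalar functions, and the positive and negative parts $X^\pm$ are all taken \emph{entrywise}.
The set of graphs is $\cS=\{0,1\}^\cE$, and $d_H(A,B)=\lone{A-B}$.

For $P\in[0,1]^\cE$, a random graph $A\sim\cG(n,P)$ has independent entries with $\E A=P$. Its number of edges has mean
$\lone P$ and variance
\[
v(P)=\sum_{e\in\cE}p_e(1-p_e)\le\lone P .
\]

\begin{definition}
Let $d$ be a metric on $\cS$. A Fr\'echet median ($q=1$) or mean ($q=2$) of $\cG(n,P)$ is any $B\in\cS$ that minimizes
$\E\,d(A,B)^q$. Given independent $A^{(1)},\dots,A^{(N)}\sim\cG(n,P)$, a sample Fr\'echet median or mean is any
$B\in\cS$ that minimizes $N^{-1}\sum_k d(A^{(k)},B)^q$.
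\end{definition}

Our results hold for all minimizers. Rescaling $d$ does not change the minimizers, so the following normalization loses
nothing.

\begin{definition}
A metric $d$ has distortion at most $D$ if $d_H\le d\le D\,d_H$. It is an invariant norm metric if $d(A,B)=\|A-B\|$ for
a norm on $\R^\cE$ that is unchanged by relabeling the vertices.
\end{definition}

We measure resemblance by edge counts between vertex sets, as in \cite{frieze}.

\begin{definition}
For $X\in\R^\cE$ and $S,T\subseteq[n]$, let $X(S,T)=\frac12\sum_{i\in S,\,j\in T}x_{ij}$. The cut norm of $X$ is
$\cut X=\max_{S,T}|X(S,T)|$.
\end{definition}

Earlier work responds to the failure of $d_H$ by studying particular alternatives. These include spectral pseudometrics
\cite{ferguson,meyer25} and the resistance distance, for which \cite{meyer24} identifies the limiting mean of a
two-community block model with the weighted matrix $P$. Feng, Tang and Hu \cite{feng} proved that, under the Frobenius
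distance between Laplacians, the means of the homogeneous model are nearly regular graphs with essentially the right
degree. The cut norm itself yields means close to $P$ when the average degree diverges, because $\cut{A-P}$ is then
small, but its distortion grows with $n$. To our knowledge, the best behavior of the mean among metrics of a given
distortion has not been determined.

\subsection{Our main contributions}

Theorem~\ref{thm:limit} extends Meyer's theorem to every metric of distortion $D$. It shows that the mean of a sparse
random graph has at most about $D-1$ times the expected number of edges. Its proof is a short comparison with the
thresholded graph.

Our main result, Theorem~\ref{thm:pop}, shows that this comparison is the only obstruction when the average degree
diverges. A single norm attains the bound asymptotically, for all $P$ and between all pairs of vertex sets at once. We
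assume no block structure or smoothness. If the entries of $P$ are known to be at least $p$, the optimal fraction
improves to $(D-1)/(1-2p)$, capped at one. Theorem~\ref{thm:sample} gives the result for $p=0$ at every sample size.

\section{Main Results}

\subsection{A limit that holds for every metric}

Let $M$ be the graph with edge set $\{e:p_e>1/2\}$, and let $\lambda=\lone{P-M}=\sum_e\min(p_e,1-p_e)$. Note that
$v(P)\le\lambda\le2v(P)$.

\begin{theorem}\label{thm:limit}
If $d$ has distortion at most $D$, then every Fr\'echet mean or median $B$ of $\cG(n,P)$ satisfies
\[
\sum_{e:\,b_e\ne m_e}|1-2p_e|=\lone{P-B}-\lambda\le(D-1)(\lambda+1).
\]
In particular, if all entries of $P$ are at most $p<1/2$, then $\lone B\le\frac{D-1}{1-2p}\,(\lone P+1)$.
\end{theorem}

For $D=1$ this is Theorem~1 of \cite{meyer22}, on the pairs with $p_e\neq1/2$. Section~\ref{sec:limit} contains the proof.

\subsection{A norm that attains the limit: the population mean and median}

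\begin{theorem}\label{thm:pop}
Let $p\in[0,1/2)$ and $\rho,\eps\in(0,1]$. For every $n\ge 2$ there is an invariant norm metric of distortion at most
$1+(1-2p)\rho+\eps$ with the following property. For every $P\in[p,1]^\cE$, every Fr\'echet mean or median $B$ of
$\cG(n,P)$ satisfies
\[
\forall S,T\subseteq[n],\qquad B(S,T)\ge\rho\,P(S,T)-\eps\,v(P)-C\eps^{-5}n,
\]
where $C$ is an absolute constant.
\end{theorem}

Section~\ref{sec:pop} contains the proof. The two theorems together locate the threshold.

\begin{corollary}\label{cor:threshold}
Fix $p\in[0,1/2)$, $D>1$, and a sequence $\omega_n\to\infty$ with $\omega_n=o(n)$. Let $\cP_n$ be the set of
$P\in[p,1-p]^\cE$ with $\lone P\ge\omega_n n$, and put
\[
\rho^*=\min\Big\{1,\frac{D-1}{1-2p}\Big\}.
\]
\begin{enumerate}
\item[(i)] There are invariant norm metrics of distortion at most $D$ such that, uniformly over $P\in\cP_n$, over its
Fr\'echet means and medians $B$, and over $S,T$,
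\[
B(S,T)\ge\rho^*P(S,T)-O(\omega_n^{-1/6})\lone P .
\]
\item[(ii)] If $D>2(1-p)$, these metrics can be chosen so that $\cut{B-P}=O(\omega_n^{-1/6})\lone P$.
\item[(iii)] If $D<2(1-p)$, then $\rho^*<1$, and there is a sequence $P\in\cP_n$ such that, under any metrics of
distortion at most $D$, every mean or median has $\lone B\le(\rho^*+o(1))\lone P$. In particular,
$\cut{B-P}\ge(1-\rho^*-o(1))\lone P$.
\end{enumerate}
\end{corollary}

\subsection{The sample mean and median}

Because $\cS$ is finite, the law of large numbers extends Theorem~\ref{thm:pop} to samples whose size is large in terms
of $n$ and $P$. For $p=0$, a second construction removes any condition on $N$.

\begin{theorem}\label{thm:sample}
Let $\rho,\eps\in(0,1]$. There is a constant $C_\eps$, and for every $n\ge2$ an invariant norm metric of distortion at
most $1+\rho+\eps$, with the following property. For every $P\in[0,1]^\cE$ and every $N\ge1$, with probability at least
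$1-6/n$, every sample Fr\'echet mean or median $B$ satisfies
\begin{equation}\label{eq:sample}
\forall S,T\subseteq[n],\qquad B(S,T)\ge\rho\,P(S,T)-\eps\,v(P)-C_\eps n .
\end{equation}
Every population mean or median also satisfies \eqref{eq:sample}. For fixed $\eps$, the distance between two graphs is
the value of a semidefinite program of size polynomial in $n$.
\end{theorem}

Section~\ref{sec:sample} contains the proof. Our $C_\eps$ is doubly exponential in a power of $1/\eps$. For sparse graphs
the upper and lower bounds determine the mean in cut norm.

\begin{corollary}\label{cor:sparse}
Fix $\rho,\eps\in(0,1]$ and use the metrics of Theorem~\ref{thm:sample}. Suppose that $\max_e p_e\to0$ and
$\lone P/n\to\infty$. Then every Fr\'echet mean or median $B$ satisfies
\[
\cut{B-\rho P}\le(3\eps+o(1))\lone P .
\]
If $N\to\infty$, however slowly, the same holds for sample means and medians with probability tending to one.
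\end{corollary}

Taking $\eps$ much smaller than $\rho$, and $\rho$ small, gives a metric arbitrarily close to $d_H$ for which $B/\rho$
approximates $P$. Both corollaries are proved in Section~\ref{sec:cor}.

\section{Two Examples}

The first example explains the constant $D-1$. It is informal and is not used in the proofs. Let $x$ count the edges of
$A$ missing from $B$, let $y$ count the edges of $B$ missing from $A$, and put $\theta=\rho(1+\eps)$. The metric
\[
d(A,B)=\max\{x+y,\ (1+\theta)x-\eps y,\ (1+\theta)y-\eps x\}
\]
has distortion $1+\theta$. A sparse random graph $A$ barely overlaps a fixed sparse graph $B$, so $x\approx\lone P$ and
$y\approx\lone B$. As a function of $y$, the distance decreases until $y=\rho x$ and increases afterwards. The mean thus
has about $\rho\lone P$ edges. However, this metric does not control where those edges lie. Our constructions impose the
same balance between $x$ and $y$ in every coarse region of the graph, without spending more distortion.

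The second example shows that Euclidean norms cannot achieve the conclusion of Corollary~\ref{cor:threshold}(ii) for
$p=0$, whatever their distortion. It covers the Laplacian Frobenius distance of \cite{feng}.

\begin{proposition}\label{prop:euclid}
Let $4$ divide $n$. Let $P$ equal $a$ inside two communities of size $n/2$, and $b<a$ between them. Under an invariant
norm metric that comes from an inner product, every Fr\'echet mean $B$ either has at least $\binom{n/4}{2}$ edges, or has
$B(S,T)=0$ for two sets of size at least $n/4$ in different communities.
\end{proposition}

When $a=2b\to0$, both alternatives are incompatible with $\cut{B-P}=o(\lone P)$.

\section{Discussion and Conclusion}

The conclusion of \cite{meyer22} for sparse graphs has two parts, and they behave differently when the average degree
diverges. The shortage of edges in the mean is robust: it persists under every metric of distortion $D<2$. The loss of
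information about $P$ is fragile: a suitable perturbation of $d_H$, as small as we like, removes it at the level of the
cut norm.

Diverging degree is necessary. If $p_e=a/n$ with $a>0$ fixed and $D$ is bounded, Theorem~\ref{thm:limit} gives
$\lone B=O(n)$. Then $B$ has an independent set $S$ of linear size, so $B(S,S)=0$, while $P(S,S)$ is a positive fraction of
$\lone P$.

The cut norm controls all cut sizes up to an additive error, and it controls subgraph densities in dense graphs. It does
not control connectivity or sparse subgraph counts, and we claim nothing about those. Our constants are large, and we do
not give an algorithm for the exact mean. We do not know the best exponent in Corollary~\ref{cor:threshold}, or whether
$C_\eps$ can be polynomial in $1/\eps$.

\section{Proofs of the main results}

Both constructions follow one plan. If $B$ has too few edges between $S$ and $T$, a minimax argument produces fractional
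edges whose addition brings $B$ closer to the random graph. Rounding those edges at random then shows that $B$ is not a
minimizer.

Several ideas come from regularity theory. The clipped iteration of Section~\ref{sec:pop} is modeled on the boosting
argument of Trevisan, Tulsiani and Vadhan \cite{ttv}. Section~\ref{sec:sample} combines duality with an algebra norm, in
the manner of Gowers \cite{gowers}, and averages over scales as in the strong regularity lemma \cite{afks}.

We use the following standard facts. Here $\xi\in\{\pm1\}^\cE$ has independent uniform entries.
\begin{itemize}
\item \emph{Contraction} \cite[Lemma 26.9]{ssbd}. If each $\varphi_e:\R\to\R$ is $\ell$-Lipschitz, $\cT\subset\R^\cE$ is
bounded and $X\in\R^\cE$, then $\E\sup_{G\in\cT}\sum_e\xi_ex_e\varphi_e(g_e)\le\ell\,\E\sup_{G\in\cT}\ip{G}{\xi X}$.
\item \emph{Maximal inequality} \cite[Lemma 26.8]{ssbd}. For finite $\cT\subset[-1,1]^\cE$, we have
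$\E\max_{G\in\cT}\ip{G}{\xi X}\le\sqrt{2\log|\cT|}\,\|X\|_2$.
\item \emph{Efron--Stein} \cite[Theorem 3.1]{blm}. If $A\sim\cG(n,Q)$ and changing one entry of $A$ changes $f(A)$ by at
most $\ell$, then $\var f(A)\le\ell^2v(Q)$.
\item \emph{Minimax} \cite{sion}. For a continuous convex--concave function on a product of compact convex sets, the
minimum and the maximum commute.
\item \emph{Grothendieck's inequality} (see \cite{alon}). For vectors $y_i,z_j$ in a Euclidean unit ball,
$\sum_{i,j}x_{ij}\,y_i\cdot z_j\le2\max_{s,t\in\{\pm1\}^n}\sum_{i,j}x_{ij}s_it_j$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:limit}}\label{sec:limit}

For any graph $B$, the variable $d_H(A,B)$ has mean $\lone{P-B}=\lambda+\sum_{b_e\ne m_e}|1-2p_e|$ and variance
$v=v(P)\le\lambda$. We compare the minimizer $B$ with $M$. For a median this gives $\lone{P-B}\le D\lambda$. For a mean it
gives $\lone{P-B}^2+v\le D^2(\lambda^2+v)$, and hence
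\[
\lone{P-B}^2\le D^2\lambda^2+(D^2-1)\lambda\le(D\lambda+D-1)^2 .
\]
If all $p_e\le p<1/2$, then $M=0$, $\lambda=\lone P$ and $|1-2p_e|\ge1-2p$. \qed

\subsection{A family of norms}

Given $p,\rho,\eps$ as in Theorem~\ref{thm:pop}, set
\[
c=1-2p+\eps,\qquad\theta=\rho c,\qquad\Theta=\frac{c-p\theta}{1-p},\qquad w(g)=1+\min(\theta g,\Theta g).
\]
Since $\theta\le c\le2(1-p)$, we have
\begin{equation}\label{eq:param}
c=(1-p)\Theta+p\theta,\qquad 0<\theta\le c\le\Theta\le\min(2,2c).
\end{equation}
The function $w$ is concave, with slopes $\Theta$ and $\theta$. On $[-1,1]$ it satisfies $-1\le w\le1+\theta\le3$ and
$w(g)+w(-g)=2-(\Theta-\theta)|g|\ge0$.

\begin{definition}
A test class is a nonempty compact convex set $\cT=-\cT\subseteq[-1,1]^\cE$ that is invariant under relabeling. For
$A,U\in[0,1]^\cE$, let
\[
L_G(A,U)=\ip{w(G)}{A(1-U)}+\ip{w(-G)}{U(1-A)},\qquad\Phi_\cT(A,U)=\max_{G\in\cT}L_G(A,U).
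\]
\end{definition}

The function $L_G(A,U)$ is concave in $G$, affine in $A$, and affine in $U$. Since $L_G(A,U)=L_{-G}(U,A)$, the function
$\Phi_\cT$ is symmetric.

\begin{lemma}\label{lem:norm}
On $\cS\times\cS$, the function $\Phi_\cT$ is an invariant norm metric of distortion at most
$1+\theta\le1+(1-2p)\rho+\eps$.
\end{lemma}

\begin{proof}
For graphs, $\Phi_\cT(A,B)=\|A-B\|$, where
\[
\|X\|=\max_{G\in\cT}\ \ip{w(G)}{X^+}+\ip{w(-G)}{X^-}.
\]
Each map $x\mapsto w(g)x^++w(-g)x^-$ is positively homogeneous, and it is convex because $w(g)+w(-g)\ge0$. The symmetries
of $\cT$ make $\|\cdot\|$ even and invariant. The choice $G=0$ gives $\|X\|\ge\lone X$, and $w\le1+\theta$ gives
$\|X\|\le(1+\theta)\lone X$.
\end{proof}

The next lemma is where the exact constant enters. Raising the test $G$ gains wherever $B$ falls short of $\rho A$. Where
$G$ is already close to $1$, adding edges to $B$ lowers $L_G$.

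\begin{lemma}\label{lem:slopes}
Let $A\in[p,1]^\cE$, $B\in\cS$ and $G\in[-1,1]^\cE$.
\begin{enumerate}
\item[(a)] If $G\le\widetilde G\le1$, then $L_{\widetilde G}(A,B)-L_G(A,B)\ge c\,\ip{\widetilde G-G}{\rho A-B}$.
\item[(b)] If $0\le Y\le1-B$, then $L_G(A,B+Y)-L_G(A,B)\le\ip{2(1-G)-\eps}{Y}$.
\end{enumerate}
\end{lemma}

\begin{proof}
One coordinate contributes $w(g)a(1-b)+w(-g)b(1-a)$. Its slope in $g$ is at least
\[
\theta a(1-b)-\Theta b(1-a)=\theta a-b\big((1-a)\Theta+a\theta\big)\ge\theta a-cb=c(\rho a-b),
\]
by $a\ge p$ and \eqref{eq:param}. This proves (a).

Its slope in $b$ is $(1-a)w(-g)-aw(g)$, which is $2$-Lipschitz in $g$. At $g=1$ this slope equals
$(1-a)(1-\Theta)-a(1+\theta)$. That expression decreases in $a$, and its value at $a=p$ is $1-2p-c=-\eps$. This proves (b).
\end{proof}

\subsection{Concentration and rounding}

The \emph{width} $W(\cT)$ of a bounded set $\cT$ is the least $W$ such that
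$\E\sup_{G\in\cT}\ip{G}{\xi X}\le W\sqrt n\,\|X\|_2$ for all $X$.

Let $\cH\subset[0,1]^\cE$ consist of the matrices $H_{S,T}$ with entries $\frac12(1_S(i)1_T(j)+1_T(i)1_S(j))$. Thus
$X(S,T)=\ip{H_{S,T}}{X}$, and $0\in\cH$. The set $\pm\cH=\cH\cup-\cH$ has at most $2\cdot4^n$ elements, so the maximal
inequality gives $W(\pm\cH)\le2$.

\begin{lemma}\label{lem:noise}
Let $\cT$ be a test class, $Q,U\in[0,1]^\cE$, and $A\sim\cG(n,Q)$. Then
\[
\Phi_\cT(Q,U)\le\E\,\Phi_\cT(A,U)\le\Phi_\cT(Q,U)+3c\,W(\cT)\sqrt{n\,v(Q)},\qquad\var\Phi_\cT(A,U)\le9v(Q).
\]
Also, $\E\cut{A-Q}\le3\sqrt{n\,v(Q)}$ and $\var\cut{A-Q}\le v(Q)$.
\end{lemma}

\begin{proof}
The first inequality is Jensen's. Next,
\[
L_G(A,U)-L_G(Q,U)=\sum_e\varphi_e(g_e)(A-Q)_e,\qquad\varphi_e(g)=(1-u_e)w(g)-u_ew(-g).
\]
Each $\varphi_e$ is $2c$-Lipschitz and is bounded by $3$ in absolute value on $[-1,1]$. Let $A'$ be an independent copy of
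$A$. Then $A-A'$ has the same law as $\xi(A-A')$, so Jensen's inequality and contraction give
\[
\E\max_{G\in\cT}\sum_e\varphi_e(g_e)(A-Q)_e\le\E\max_{G\in\cT}\sum_e\varphi_e(g_e)\xi_e(A-A')_e
\le2c\,W(\cT)\sqrt n\;\E\|A-A'\|_2 .
\]
We conclude with $\E\|A-A'\|_2^2=2v(Q)$. The variance bound is Efron--Stein. For the cut norm, repeat the argument with
$\varphi_e(g)=g$ and the set $\pm\cH$.
\end{proof}

In the next two sections we fix $B\in\cS$ and $H=H_{S,T}$, and write
\[
Z=\rho P-B,\qquad\Delta=\ip HZ=\rho P(S,T)-B(S,T).
\]
We must bound $\Delta$ from above. Observe that $Z^+=\rho P(1-B)$. Therefore, whenever $0\le Y\le Z^+$,
\begin{equation}\label{eq:Y}
Y\le1-B\qquad\text{and}\qquad v(B+Y)\le\lone Y\le\lone{Z^+}\le\lone{P-B}.
\end{equation}

\subsection{The population mean and median: proof of Theorem~\ref{thm:pop}}\label{sec:pop}

Let $\delta=\eps/4$ and $\gamma=\eps^2/100$, and let $\clip$ denote the projection of $\R$ onto $[-1,1]$. Define
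\[
\cT^0=\{0\},\qquad\cT^{k+1}=\conv\big\{(1-\gamma)\clip(G+\delta H'):\ G\in\cT^k,\ H'\in\pm\cH\big\}.
\]
We have $\cT^0\subseteq\cT^1$, so these sets increase by induction. The closure $\cT$ of their union is a test class. It is
closed under each map $G\mapsto(1-\gamma)\clip(G+\delta H')$ with $H'\in\pm\cH$.

Taking a convex hull does not change the width. Contraction therefore gives
$W(\cT^{k+1})\le(1-\gamma)(W(\cT^k)+2\delta)$. By induction and monotone convergence,
\begin{equation}\label{eq:width}
W(\cT)\le2\delta/\gamma .
\end{equation}
Let $\Phi=\Phi_\cT$, and let $d$ be its restriction to graphs. Lemma~\ref{lem:norm} gives the required distortion.

\begin{lemma}\label{lem:repair1}
If $P\in[p,1]^\cE$, there is $Y$ with $0\le Y\le Z^+$ such that
\[
\Phi(P,B+Y)\le\Phi(P,B)-c\delta\Delta+2c\gamma\lone{P-B}.
\]
\end{lemma}

\begin{proof}
The function $L_G(P,B+Y)$ is concave in $G$ and affine in $Y$. By minimax, it suffices to find, for each $G\in\cT$, one
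$Y$ for which $L_G(P,B+Y)$ obeys the bound.

Let $I=\{e:g_e>1-\delta\}$ and $Y=Z^+1_I$. Lemma~\ref{lem:slopes}(b) gives
\[
L_G(P,B+Y)\le L_G(P,B)-2\delta\lone Y .
\]
Let $\widetilde G=\clip(G+\delta H)\ge G$. Then $\widetilde G-G=\delta H-R$ with $0\le R\le\delta1_I$, so that
$\ip RZ\le\delta\lone Y$. Lemma~\ref{lem:slopes}(a) gives
\[
L_G(P,B)\le L_{\widetilde G}(P,B)-c\delta\Delta+c\delta\lone Y .
\]
Finally, $(1-\gamma)\widetilde G\in\cT$, the function $w$ is $2c$-Lipschitz, and $P(1-B)+B(1-P)=|P-B|$. Hence
\[
L_{\widetilde G}(P,B)\le\Phi(P,B)+2c\gamma\lone{P-B}.
\]
Add the three inequalities and use $c\le2$.
\end{proof}

Now let $B$ be a median ($q=1$) or a mean ($q=2$). Put $v=v(P)$ and $\sigma=6v+2$. Theorem~\ref{thm:limit}, with $D=3$, gives
$\lone{P-B}\le3\lambda+2\le\sigma$. Let $Y$ come from Lemma~\ref{lem:repair1}, and set $\nu=3cW(\cT)\sqrt{n\sigma}$.

We apply Lemma~\ref{lem:noise} with $Q=B+Y$ and $U=P$. By \eqref{eq:Y} and the symmetry of $\Phi$, some graph $B'$ satisfies
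\[
\Phi(P,B')\le\Phi(P,B+Y)+\nu .
\]
For $A\sim\cG(n,P)$, the variable $d(A,B')$ has mean $\mu\ge\lambda\ge v$ and variance at most $9v\le9\mu$. Its second
moment is thus at most $(\mu+5)^2$. Lemma~\ref{lem:noise}, now with $Q=P$, and the minimality of $B$ give
\[
\Phi(P,B)\le\big(\E\,d(A,B)^q\big)^{1/q}\le\big(\E\,d(A,B')^q\big)^{1/q}\le\mu+5\le\Phi(P,B+Y)+2\nu+5 .
\]
By Lemma~\ref{lem:repair1}, it follows that $c\delta\Delta\le2c\gamma\sigma+2\nu+5$. Using \eqref{eq:width} and $c\ge\eps$,
we obtain
\[
\Delta\le0.08\,\eps\sigma+1200\,\eps^{-2}\sqrt{n\sigma}+20\,\eps^{-2}.
\]
The middle term is at most $0.08\,\eps\sigma+4.5\cdot10^6\,\eps^{-5}n$, and $0.16\,\eps\sigma\le\eps v+1$. Therefore
$\Delta\le\eps v+5\cdot10^6\,\eps^{-5}n$. \qed

\subsection{The sample mean and median: proof of Theorem~\ref{thm:sample}}\label{sec:sample}

A sample mean is correlated with the sample, so we can no longer replace $A$ by $P$. Instead, we find one modification of
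$B$ that works for all graphs $A$ at once. Throughout this section $p=0$, so $c=1+\eps$.

For $G\in\R^\cE$, let $\Gamma(G)$ be the least value of $\max_i\|y_i\|\cdot\max_j\|z_j\|$ over Euclidean vectors with
$g_{ij}=y_i\cdot z_j$ for all $i\ne j$. This is the usual factorization norm, with the diagonal left free. It satisfies
\begin{equation}\label{eq:gamma}
\Gamma(H_{S,T})\le1,\qquad\Gamma(GG')\le\Gamma(G)\Gamma(G'),\qquad|\ip GX|\le8\,\Gamma(G)\cut X .
\end{equation}
For the first bound, take $y_i=(1_S(i),1_T(i))/\sqrt2$ and $z_j=(1_T(j),1_S(j))/\sqrt2$. In particular, $\Gamma(1)\le1$. For
the second, take tensor products of the vectors. The third is Grothendieck's inequality, because
$\ip GX=\frac12\sum_{i,j}x_{ij}\,y_i\cdot z_j$ and $\sum_{i,j}x_{ij}s_it_j\le8\cut X$ for all sign vectors $s,t$.

Set
\[
\beta=10^{-4}\eps,\qquad J=\Big\lceil\frac{4\log(1/\beta)}{\beta\eps}\Big\rceil,\qquad K_j=2^{2^j},\qquad
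\cT_j=\{G\in[-1,1]^\cE:\Gamma(G)\le K_j\}.
\]
Each $\cT_j$ is a test class, and $W(\cT_j)\le16K_j$ by \eqref{eq:gamma}. Let
\[
\Phi_j=\Phi_{\cT_j},\qquad\Phi=\frac1J\sum_{j=1}^J\Phi_j,
\]
and let $d$ be the restriction of $\Phi$ to graphs. By Lemma~\ref{lem:norm}, $d$ is an invariant norm metric of distortion at
most $1+\rho+\eps\le3$.

We have $\Gamma(G)\le K$ exactly when some positive semidefinite $2n\times2n$ matrix has diagonal at most $K$ and has entry
$g_{ij}$ in position $(i,n+j)$ for all $i\ne j$. Since $w$ is the minimum of two affine functions, $d(A,B)$ is the value of a
semidefinite program with $O(Jn^2)$ variables and constraints.

\begin{lemma}\label{lem:repair2}
Let $P\in[0,1]^\cE$, and put
\[
\kappa=\frac{c}{\beta J}\big(\Delta-\beta\lone{P-B}\big),\qquad r(A)=\frac2J\,d_H(A,B)+16K_{J+1}\cut{A-P}.
\]
There is $Y$ with $0\le Y\le Z^+$ such that
\[
\forall A\in\cS,\qquad\Phi(A,B+Y)+\kappa\le d(A,B)+r(A).
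\]
\end{lemma}

\begin{proof}
To each tuple $(A,G_1,\dots,G_J)\in\cS\times\cT_1\times\dots\times\cT_J$ we attach the affine function
\[
\ell(Y)=\frac1J\sum_{j=1}^JL_{G_j}(A,B+Y)-d(A,B)-r(A).
\]
We need one $Y$ with $\ell(Y)\le-\kappa$ for all tuples. Apply minimax to the compact convex hull of these functions. It
then suffices to find, for each random tuple with finite support, a deterministic $Y$ with $\E\,\ell(Y)\le-\kappa$. In this
proof $\E$ refers to that random tuple.

Let $F_j=1-\E G_j\in[0,2]^\cE$ and $F=J^{-1}\sum_jF_j$. Choose $Y=Z^+1_{\{F\le\eps/4\}}$. By Lemma~\ref{lem:slopes}(b),
\begin{equation}\label{eq:step1}
\E\,\ell(Y)\le\E\,\ell(0)+\ip{2F-\eps}{Y}\le\E\,\ell(0)-\frac\eps2\lone Y .
\end{equation}

To bound $\E\,\ell(0)$, we raise each test $G_j$ to a test of the next class. Define
\[
V_1=H,\qquad V_{j+1}=V_j(1-\beta F_j),\qquad\widetilde G_j=G_j+(1-G_j)V_j .
\]
The matrices $V_j$ are deterministic and lie in $[0,1]^\cE$, so $G_j\le\widetilde G_j\le1$. Recall that $K_1=4$ and
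$K_{j+1}=K_j^2$. Since $\Gamma(1-\beta F_j)\le1+\beta(1+K_j)\le K_j$, induction gives $\Gamma(V_j)\le K_j/4$. Hence
$(1-G_j)V_j$ and $\widetilde G_j$ both have $\Gamma$-norm at most
\[
K_j+(1+K_j)K_j/4\le K_{j+1}.
\]
In particular, $\widetilde G_j\in\cT_{j+1}$. Lemma~\ref{lem:slopes}(a) and \eqref{eq:gamma} now give
\begin{align*}
L_{G_j}(A,B)&\le\Phi_{j+1}(A,B)-c\,\ip{(1-G_j)V_j}{\rho A-B}\\
&\le\Phi_{j+1}(A,B)-c\,\ip{(1-G_j)V_j}{Z}+16K_{J+1}\cut{A-P}.
\end{align*}
Shifting the index costs little. Indeed, $d_H\le\Phi_j\le3d_H$ on graphs, so
\[
\frac1J\sum_{j=1}^J\Phi_{j+1}(A,B)=d(A,B)+\frac{\Phi_{J+1}(A,B)-\Phi_1(A,B)}J\le d(A,B)+\frac2J\,d_H(A,B).
\]
We average over $j$, take expectations, and use $\beta F_jV_j=V_j-V_{j+1}$. This yields
\begin{equation}\label{eq:step2}
\E\,\ell(0)\le-\frac cJ\sum_{j=1}^J\ip{F_jV_j}{Z}=-\frac c{\beta J}\big(\Delta-\ip{V_{J+1}}{Z}\big).
\end{equation}
Now $0\le V_{J+1}\le\exp(-\beta JF)$. The right side is at most $1$ everywhere, and at most $\beta$ where $F>\eps/4$. Thus
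\[
\ip{V_{J+1}}{Z}\le\lone Y+\beta\lone{Z^+}\le\lone Y+\beta\lone{P-B}.
\]
Since $c/(\beta J)\le\eps/2$, inequalities \eqref{eq:step1} and \eqref{eq:step2} give $\E\,\ell(Y)\le-\kappa$.
\end{proof}

We now prove the theorem. Put $v=v(P)$ and $\sigma=v+n$. It suffices to show that $\Delta\le\eps\sigma+O_\eps(n)$. Write
\[
\widehat P=\frac1N\sum_kA^{(k)},\qquad[f]_q=\Big(\frac1N\sum_k|f(A^{(k)})|^q\Big)^{1/q},
\]
and let $s(A)=\lone{A-P}$ and $t(A)=\cut{A-P}$.

\medskip\noindent\emph{A good event.}
We have $\E s=2v$ and $\E t\le3\sqrt{nv}$, and both variances are at most $v$. Apply Markov's inequality to
$[s-\E s]_2^2$ and $[t-\E t]_2^2$. With probability at least $1-2/n$,
\begin{equation}\label{eq:good}
[s]_2\le3\sigma,\qquad[t]_2\le4\sqrt{n\sigma}.
\end{equation}
Next, $v(\widehat P)$ is a sum of independent variables in $[0,1/4]$, and its mean is $(1-1/N)v$. Its variance is therefore at
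most $v/4$. If $N\ge2$ and $v\ge n$, Chebyshev's inequality shows that, with probability at least $1-4/n$,
\begin{equation}\label{eq:spread}
v(\widehat P)\ge v/4\ge\sigma/8 .
\end{equation}
We fix a sample that satisfies \eqref{eq:good}, and also \eqref{eq:spread} when $N\ge2$ and $v\ge n$.

\medskip\noindent\emph{Easy cases.}
Let $B$ be a sample median ($q=1$) or mean ($q=2$), and put $R=[d(\cdot,B)]_q$. Comparing $B$ with $M$ gives
\begin{equation}\label{eq:apriori}
R\le3([s]_2+\lambda)\le15\sigma,\qquad\lone{P-B}\le[s]_2+R\le18\sigma .
\end{equation}
If $v<n$, then $\Delta\le\lone{Z^+}\le36n$. If $N=1$, then $B=A^{(1)}$ and
$\Delta\le t(B)\le4\sqrt{n\sigma}\le\eps\sigma+4n/\eps$. If $\kappa\le0$, then $\Delta\le18\beta\sigma$. We may therefore assume
\eqref{eq:spread} and $\kappa>0$.

\medskip\noindent\emph{Rounding.}
Take $Y$ from Lemma~\ref{lem:repair2}, put $U=B+Y$, and draw $B'\sim\cG(n,U)$. By \eqref{eq:Y} and \eqref{eq:apriori},
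$v(U)\le18\sigma$. Apply Lemma~\ref{lem:noise} to each $\Phi_j$, and then Minkowski's inequality. This gives a number
$\nu=O_\eps(\sqrt{n\sigma})$ such that, for every $A\in\cS$,
\[
\big(\E_{B'}\,d(A,B')^2\big)^{1/2}\le f(A),\qquad\text{where } f(A)=\Phi(A,U)+\nu .
\]
The minimality of $B$ gives $R^q\le\E_{B'}[d(\cdot,B')]_q^q\le[f]_q^q$. On the other hand, Lemma~\ref{lem:repair2} gives
$f+\kappa\le d(\cdot,B)+r+\nu$. With $\eta=[r+\nu]_q$, we have shown that
\begin{equation}\label{eq:compare}
R\le[f]_q,\qquad[f+\kappa]_q\le R+\eta .
\end{equation}
By \eqref{eq:good} and \eqref{eq:apriori}, $\eta\le30\sigma/J+O_\eps(\sqrt{n\sigma})$.

\medskip\noindent\emph{Conclusion.}
For $q=1$, \eqref{eq:compare} gives $\kappa\le\eta$. For $q=2$, it gives $2\kappa[f]_1+\kappa^2\le2R\eta+\eta^2$, so either
$\kappa\le\eta$ or $\kappa\le R\eta/[f]_1$. Moreover,
\[
[f]_1\ge L_0(\widehat P,U)\ge\sum_e\min(\widehat p_e,1-\widehat p_e)\ge v(\widehat P)\ge\sigma/8 .
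\]
In all cases $\kappa\le120\eta$. Since $c\ge1$, the definition of $\kappa$ yields
\[
\Delta\le18\beta\sigma+120\beta J\eta\le3618\,\beta\sigma+O_\eps(\sqrt{n\sigma})\le\eps\sigma+O_\eps(n).
\]

For a population mean or median, replace sample averages by expectations and $\widehat P$ by $P$. Then \eqref{eq:good} holds,
\eqref{eq:spread} holds whenever $v\ge n$, and the same argument applies. \qed

\subsection{Proofs of the corollaries and of Proposition~\ref{prop:euclid}}\label{sec:cor}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Let $n$ be large and take $\eps=\omega_n^{-1/6}$. On $\cP_n$ we have $\eps^{-5}n\le\eps\lone P$, so the error in
Theorem~\ref{thm:pop} is $O(\eps)\lone P$.

For (i), apply that theorem with $\rho=\rho^*-\eps/(1-2p)$. The distortion is at most $1+(1-2p)\rho^*\le D$.

For (ii), take $\rho=1$. The distortion is at most $2(1-p)+\eps\le D$. A norm metric satisfies $d(1-A,1-B)=d(A,B)$, so $1-B$ is
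a mean or median of $\cG(n,1-P)$. Also, $v(1-P)=v(P)$. Applying the theorem to both $P$ and $1-P$ bounds $B(S,T)-P(S,T)$ on
both sides.

For (iii), let every entry of $P$ equal $\max\{p,2\omega_n/(n-1)\}$, which tends to $p$, and apply Theorem~\ref{thm:limit}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
We first show that
\begin{equation}\label{eq:total}
\lone B\le(\rho+\eps+o(1))\lone P .
\end{equation}
In the population case this is Theorem~\ref{thm:limit}. In the sample case, comparison with the empty graph gives
\[
\lone B+\lone{\widehat P}-2\ip B{\widehat P}=[d_H(\cdot,B)]_1\le(1+\rho+\eps)\,[d_H(\cdot,0)]_2 .
\]
Both $\lone{\widehat P}$ and $[d_H(\cdot,0)]_2$ equal $(1+o(1))\lone P$ in probability, because $\var\lone A\le\lone P$.
Furthermore,
\[
\ip B{\widehat P}\le\lone B^{1/2}\|\widehat P\|_2,\qquad\E\|\widehat P\|_2^2\le\big(\max_ep_e+1/N\big)\lone P,
\]
and $\lone B=O(\lone P)$ by \eqref{eq:apriori}. Hence $\ip B{\widehat P}=o(\lone P)$ in probability, and \eqref{eq:total} follows.

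Let $X=B-\rho P$. We have
\[
X(S,T)=X([n],[n])-X(S,T^c)-X(S^c,[n]).
\]
Each of the three signed terms is at most $(\eps+o(1))\lone P$, by \eqref{eq:total} and \eqref{eq:sample}. The lower bound on
$X(S,T)$ is \eqref{eq:sample} itself.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:euclid}]
Two pairs of vertices are equal, adjacent or disjoint. An invariant quadratic form can therefore be written as
\[
\|X\|^2=\alpha\|X\|_2^2+\alpha'\sum_i\Big(\sum_jx_{ij}\Big)^2+\alpha''\Big(\sum_ex_e\Big)^2 .
\]
A four-cycle with alternating signs has zero row sums, so $\alpha>0$. A Fr\'echet mean $B$ minimizes $\|P-B\|^2$.

Let $ij$ and $kl$ be disjoint edges of $B$, with $i,k$ in the first community and $j,l$ in the second. Suppose that neither $ik$
nor $jl$ is an edge. Replacing $ij,kl$ by $ik,jl$ preserves all degrees and lowers $\|P-B\|_2^2$ by $4(a-b)$, which contradicts
minimality. So one of $ik,jl$ is an edge of $B$.

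Now take a maximal matching of $B$ between the communities. If it has at least $n/4$ edges, its pairs of edges force
$\binom{n/4}2$ distinct edges inside the communities. Otherwise, the unmatched vertices of the two communities form the sets
$S$ and $T$.
\end{proof}

\end{document}
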